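\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{The Multiplicative Depth of CKKS-Based Parameter Identification for Multi-Participant ARX Systems with White Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many multiplicative levels the leveled Cheon-Kim-Kim-Song (CKKS) cryptosystem needs to turn encrypted samples of a multi-participant ARX system into an encrypted consistent estimate. The system is stable and has known orders $(p,q)$. Its noises and inputs are bounded, independent and zero-mean, and the average input variance is known. A circuit is modeled by the polynomial of the raw samples that it evaluates, and is judged by its worst-case mean square error. When the noise variance is known, the depth need not grow with the record length $K$. A determinant identity recovers the autoregressive polynomial from autocovariances without division, and gives mean square error $O(1/K)$ at depth $2+\lceil\log_2(p+1)\rceil$. No consistent estimator saves more than one of these levels. Without input, the least degree of a consistent estimator is exactly $2p$. When the standard deviation of the noise is only known to lie in $[\sigma_-,\sigma_+]$, no fixed depth is consistent, and the least depth for the rate $O(1/K)$ is $\log_2\ln K+O(1)$. Without input, the degree needed for this rate has the sharp threshold $\ln K/\ln\frac{\sigma_++\sigma_-}{\sigma_+-\sigma_-}$.
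\end{abstract}

\section{Introduction}
The parameters of an autoregressive system with exogenous input (ARX system) are usually estimated by least squares or by a gradient recursion \citep{ljung}. When the records belong to several participants and must stay private, a fusion center can carry out the estimation on ciphertexts. The CKKS cryptosystem \citep{ckks} suits this task because it adds and multiplies encrypted real numbers. \citet{adamek} used it to solve the least squares problem by iterative matrix inversion. \citet{czw} combined it with proxy re-encryption to run a gradient recursion on records held under different keys. For records of length $K$, they derived a mean square error $O(K^{-p_1})$ with $\frac12<p_1<1$.

The scarce resource in such a computation is the multiplicative depth $d$, since each layer of multiplications uses up one factor of the modulus. The recursion of \citet{czw} multiplies the estimate by two ciphertexts in every iteration. Its output has degree $2(K+1)$ in the samples, so any evaluation of it needs more than $\log_2K$ levels. Their analysis follows the noise and the size of the plaintext, but not the levels. Inversion of Newton--Schulz type is much shallower. Still, to reach accuracy $K^{-1/2}$, its depth grows with $\log\ln K$ and with the logarithm of the condition number of the Gram matrix.

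This raises the question of whether the growth is necessary. Learning algorithms of bounded polynomial degree were proposed for encrypted data by \citet{gln}. In regression, one can keep the degree bounded by decrypting the numerator and the denominator of Cramer's rule separately \citep{wuhaven}. The fusion center then never holds an encrypted estimate for later use, and the key holder learns more than the estimate. Lower bounds for approximating an inverse do not settle the question either, because a consistent estimator need not approximate least squares. Degree lower bounds have been developed for high-dimensional estimation \citep{sw}, but we know of none for ARX identification.

We answer the question for stable systems driven by bounded white noises and inputs, with known average input variance. The contributions are the following.
\begin{itemize}[leftmargin=*]
\item An algorithm of constant depth is given for known noise variance. It rests on an identity that writes the autoregressive polynomial as a $p\times p$ determinant whose entries are linear in autocovariances. Its mean square error is $O(1/K)$, with encryption errors included and a modulus of $O(\log K)$ bits. In contrast to \citet{adamek} and \citet{czw}, who allow more general data, the depth is bounded in terms of $p$ alone.

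\item A lower bound is proved for all polynomial estimators, on every compact stable parameter set with nonempty interior. For known noise variance, consistency needs degree at least $2p$ without input, and at least $2p+2$ with input. Hence the algorithm has the least possible degree in the first case, and is within one level of the least possible depth in the second. The proof constructs a differential operator that annihilates all products of fewer than $p$ autocovariances.

\item The cost of an unknown noise variance is determined. No fixed depth is consistent, and depth $\log_2\ln K+O(1)$ is necessary and sufficient for the rate $O(1/K)$. Without input, the leading constant of the degree is found exactly. It depends on the range of the noise variance, and not on the order or the poles.
\end{itemize}

Section 2 sets up the computational and statistical models. Section 3 states the algorithm and the upper and lower bounds. Section 4 works through an example, and Section 5 concludes. The proofs are in the appendices.

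{\it Notations.} $\|\cdot\|$ is the Euclidean norm, and $\|X\|_{L^s}=(\E\|X\|^s)^{1/s}$. The coefficient of $z^j$ in $F$ is $[z^j]F$. The Vandermonde determinant is $V(x_1,\dots,x_m)=\prod_{i<j}(x_j-x_i)$, and $T_m$ is the Chebyshev polynomial of the first kind. The positive constants $C,c$ may change from line to line. They do not depend on $K$, and they are uniform over the admissible parameters and distributions.

\section{Preliminaries and problem formulation}
\subsection{Preliminaries on leveled CKKS circuits}
We use the CKKS cryptosystem over $\mathbb{Z}[X]/(X^N+1)$ with ternary secret keys. As in \citet{czw}, the noise coefficients are truncated at a value $\Gamma\geq1$. The scaling factor is an integer $\Delta$, the modulus is $\mathfrak q=\mathfrak q_1\Delta^d$, and the auxiliary modulus is $\mathfrak p$. Our algorithm encodes a real number $x$ as the constant polynomial obtained by rounding $\Delta x$, and uses three operations.
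\begin{itemize}[leftmargin=*]
\item \textsf{Add} adds or subtracts ciphertexts. It uses no level.
\item \textsf{Mult} multiplies two ciphertexts, relinearizes and rescales. It uses one level, that is, one factor $\Delta$ of the modulus.
\item \textsf{ReEnc} switches a ciphertext from the secret $\mathsf s_i$ of Sensor $i$ to that of a designated Sensor $i_0$. Its key is an encryption of $\mathfrak p\mathsf s_i$ under the key of Sensor $i_0$, modulo $\mathfrak{pq}$. It uses no level.
\end{itemize}

Apart from encryption errors, every slot of a ciphertext computed with $d$ levels holds a polynomial of degree at most $2^d$ in the encrypted numbers. This remains true if packing, rotations and multiplications by public constants are allowed for free. With free constants, every polynomial of degree at most $2^d$ can be computed with $d$ levels. This motivates the following definition.

\begin{definition}\label{def1}
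A \emph{polynomial estimator} of degree $D$ is an estimator whose components are real polynomials in the input and output samples, with largest total degree $D$. Its coefficients may depend on the record length in any way. Its \emph{depth} is $\lceil\log_2\max\{D,1\}\rceil$.
\end{definition}

\begin{remark}
Our lower bounds are statements about Definition \ref{def1}. It describes sensors that encrypt raw samples and a fusion center that must produce the encrypted estimate unaided. Nonlinear preprocessing at the sensors, intermediate decryptions and bootstrapping lie outside this model.
\end{remark}

\subsection{Multi-participant ARX system}
For known orders $p\geq1$ and $q\geq0$, Sensor $i\in\{1,\dots,n\}$ records the input and the output of
\begin{equation}\label{arx}
y_{i,k}=\sum_{j=1}^pa_jy_{i,k-j}+\sum_{j=1}^qb_ju_{i,k-j}+w_{i,k},\qquad k=0,\dots,K.
\end{equation}
Here $n\geq1$ is fixed, $K\geq2$, and all signals vanish at negative times. If $q=0$, there is no input. The unknown parameter is $\theta=(a,b)\in\mathbb R^{p+q}$. Write
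\[
A(z)=1-\sum_{j=1}^pa_jz^j=\prod_{j=1}^p(1-\lambda_jz),\qquad
\frac1{A(z)}=\sum_{l\geq0}g_lz^l,\qquad
\frac{\sum_{j=1}^qb_jz^j}{A(z)}=\sum_{l\geq1}h_lz^l .
\]

\begin{assumption}\label{asm1}
$\theta$ lies in a compact set $\Theta\subset\mathbb R^{p+q}$ with nonempty interior, and $|\lambda_j|<1$ for all $j$ and all $\theta\in\Theta$.
\end{assumption}

\begin{assumption}\label{asm2}
All $w_{i,k}$ and $u_{i,k}$ with $k\geq0$ are mutually independent, have mean zero, and are bounded in absolute value by $L$. Moreover, $\E w_{i,k}^2=\sigma^2$ with $\sigma$ in a known set $S$, and $\E u_{i,k}^2=\nu_i$ with $\frac1n\sum_i\nu_i=1$. The constant $L$ is at least $2\sqrt{2p+1}$ and at least $\max S$.
\end{assumption}

We consider two cases. The variance is \emph{known} if $S=\{1\}$. It is \emph{unknown} if $S=[\sigma_-,\sigma_+]$ with $0<\sigma_-<\sigma_+$.

\begin{remark}
Known positive values of $\sigma$ and of $\frac1n\sum_i\nu_i$ can be made equal to one by changing the units of $y$ and $u$. The individual $\nu_i$ need not be known, and some may be zero. The lower bound on $L$ only ensures that the class contains the distributions used in our lower bounds. Whiteness of the input is a real restriction, which is not imposed by \citet{czw}.
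\end{remark}

The risk of an estimator is
\[
\risk_K(\hat\theta)=\sup\E\|\hat\theta-\theta\|^2,
\]
where the supremum is over $\theta\in\Theta$, $\sigma\in S$ and the distributions allowed by Assumption \ref{asm2}. A sequence of estimators is called \emph{consistent} if $\risk_K\to0$. We seek the least depth that allows consistency, and the least depth that allows $\risk_K=O(1/K)$.

\section{Main results}
\subsection{Algorithm design}
In steady state, the part of the output that is caused by the noise has the autocovariances
\begin{equation}\label{v}
v_j=\sigma^2\sum_{l\geq0}g_lg_{l+j}=\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}\frac{\cos jt}{|A(e^{\iu t})|^2}\,dt,\qquad j\geq0 .
\end{equation}
For $p=1$, the Yule--Walker equation gives the quotient $a_1=v_1/v_0$. However, we also have $v_1-v_3=\sigma^2a_1$, which needs no division when $\sigma$ is known. We extend this to every order.

For any real sequence $v=(v_j)_{j\geq0}$, put $v_{-j}=v_j$ and
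\[
\delta_l=v_{l-1}-v_{l+1},\qquad \mu_{k,l}=\sum_{s=0}^k\binom ks\delta_{l+k-2s}.
\]
For $m\geq1$, define
\begin{equation}\label{P}
P_m(v;z)=\det\big[\mu_{m-1+\alpha-\beta,\,m}-z\,\mu_{m-1+\alpha-\beta,\,m+1}\big]_{\alpha,\beta=0}^{m-1}.
\end{equation}
Each $[z^j]P_m$ is a homogeneous polynomial of degree $m$ in $v_0,\dots,v_{3m}$ with integer coefficients.

\begin{lemma}\label{lem1}
If all $|\lambda_j|<1$ and $v$ is given by \eqref{v}, then
\[
P_m(v;z)=\sigma^{2m}A(z)\qquad\text{for every }m\geq p .
\]
\end{lemma}
\noindent{\bf Proof.} See Appendix \ref{appA}. \done

\begin{remark}
The determinant of the Yule--Walker matrix depends on the poles, and is unbounded as they approach the unit circle. The determinant \eqref{P} at $z=0$ equals $\sigma^{2m}$ for every stable system. Moment determinants for a weight divided by a polynomial are a classical subject \citep{uvarov}, and \citet{kratt} gives general formulas for them. Lemma \ref{lem1} is a computation of that kind. Its point is the choice of a signed weight for which everything except $\sigma^{2m}A(z)$ cancels.
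\end{remark}

To apply Lemma \ref{lem1}, we subtract the contribution of the input from the output autocovariances. With $\ell=\lceil\ln^2K\rceil$, define
\begin{equation}\label{mom}
\hat r_j=\frac1{nK}\sum_{i=1}^n\sum_{k=j}^Ky_{i,k}y_{i,k-j},\qquad
\hat h_l=\frac1{nK}\sum_{i=1}^n\sum_{k=l}^Ky_{i,k}u_{i,k-l},\qquad
\hat v_j=\hat r_j-\sum_{l=1}^{\ell}\hat h_l\hat h_{l+j}.
\end{equation}
Empty sums are zero. If $q=0$, we set $\hat h_l=0$, so that $\hat v_j=\hat r_j$.

\begin{algo}[Division-free encrypted identification, $\sigma=1$]\label{alg}\leavevmode
\begin{enumerate}[leftmargin=*]
\item Sensor $i$ encrypts $y_{i,k}/\sqrt{nK}$ and $u_{i,k}/\sqrt{nK}$, $0\leq k\leq K$, under its own key, and sends the ciphertexts to the fusion center.
\item The fusion center forms each sensor's share of $\hat r_0,\dots,\hat r_{3p}$ and of $\hat h_1,\dots,\hat h_{\max\{\ell+3p,q\}}$. It re-encrypts the shares for Sensor $i_0$ and adds them.
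\item It computes $\hat v_0,\dots,\hat v_{3p}$ by \eqref{mom}.
\item It computes
\begin{equation}\label{est}
\hat a_j=-[z^j]P_p(\hat v;z)\quad(1\leq j\leq p),\qquad
\hat b_j=\hat h_j-\sum_{l=1}^{\min\{p,j-1\}}\hat a_l\hat h_{j-l}\quad(1\leq j\leq q).
\end{equation}
Both expressions are expanded into monomials in $\hat v$ and $\hat h$, and each monomial is evaluated by a balanced product tree.
\item It returns the ciphertexts of $\hat\theta=(\hat a,\hat b)$, which Sensor $i_0$ can decrypt.
\end{enumerate}
\end{algo}

\begin{remark}
Algorithm \ref{alg} uses no knowledge of $\Theta$ and no step-size. For fixed orders, it performs $O(nK\ln^2K)$ multiplications. The fusion center receives only fresh ciphertexts, evaluation keys and re-encryption keys, so confidentiality before decryption is that of the underlying cryptosystem. We make no further security claim. In particular, publishing CKKS decryptions needs separate precautions \citep{lm}.
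\end{remark}

\subsection{Convergence analysis}
We first bound the errors of the sample moments.

\begin{lemma}\label{lem2}
Let Assumptions \ref{asm1} and \ref{asm2} hold, and fix $j_0\geq0$ and $s\geq1$. Then, for all $l\geq1$ and $0\leq j\leq j_0$,
\[
\|\hat h_l-h_l\|_{L^s}+\|\hat v_j-v_j\|_{L^s}\leq CK^{-1/2},\qquad
\p\big(|\hat v_j-v_j|>CK^{-1/4}\big)\leq CKe^{-c\sqrt K}.
\]
Moreover, $|\hat h_l|\leq C$ and $|\hat v_j|\leq CK$ always hold.
\end{lemma}
\noindent{\bf Proof.} See Appendix \ref{appB}. \done

\begin{theorem}\label{thm1}
Let Assumptions \ref{asm1} and \ref{asm2} hold with $S=\{1\}$. Put $d=1+\lceil\log_2p\rceil$ if $q=0$, and $d=2+\lceil\log_2(p+1)\rceil$ if $q\geq1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The estimator \eqref{est} has degree at most $2p$ if $q=0$, and at most $4p+2$ if $q\geq1$. Algorithm \ref{alg} evaluates it with $d$ levels, and $\risk_K(\hat\theta)\leq C/K$.
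\item Suppose that $N$ and $\Gamma$ are bounded by a fixed power of $K$. There is a constant $c_1$ with the following property. If $K$ is large, $\Delta\geq K^{c_1}$, $\mathfrak q_1=\Delta^2$ and $\mathfrak p=\mathfrak q=\Delta^{d+2}$, then each decrypted component differs from that of $\hat\theta$ by at most $1/K$, for all keys and encryption noises. Thus the rate $O(1/K)$ is attained with a modulus of $O(\log K)$ bits.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} See Appendix \ref{appC}. \done

The constant $C$ in Theorem \ref{thm1} depends on $\Theta$, and can exceed that of least squares. Without input, two more levels remove this loss.

\begin{corollary}\label{cor1}
Let Assumptions \ref{asm1} and \ref{asm2} hold with $S=\{1\}$ and $q=0$, and let $R=[v_{|j-l|}]_{j,l=1}^p$. There is a polynomial estimator $\tilde a$ of degree at most $6p+2$ such that
\[
\E\|\tilde a-a\|^2=\frac{\operatorname{tr}R^{-1}}{nK}+O(K^{-3/2}).
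\]
\end{corollary}
\noindent{\bf Proof.} By the Gohberg--Semencul formula (see, e.g., \citealp{ms}), $R^{-1}=G(a):=L_1L_1^\top-L_2L_2^\top$. Here $L_1$ and $L_2$ are the lower triangular Toeplitz matrices with first columns $(1,-a_1,\dots,-a_{p-1})^\top$ and $(a_p,\dots,a_1)^\top$. Let $\hat R=[\hat r_{|j-l|}]_{j,l=1}^p$ and $\hat r=(\hat r_1,\dots,\hat r_p)^\top$, and take the usual one-step correction
\[
\tilde a=\hat a+G(\hat a)(\hat r-\hat R\hat a).
\]
Since $G$ is quadratic, its degree is at most $6p+2$. We have
\[
\tilde a-a=(I-G(\hat a)\hat R)(\hat a-a)+(G(\hat a)-G(a))(\hat r-\hat Ra)+R^{-1}(\hat r-\hat Ra).
\]
Each of the first two terms is a product of two fixed polynomials in $\hat v$ that vanish at $\hat v=v$. By Lemma \ref{lem2} and H\"older's inequality, these terms are $O(1/K)$ in $L^2$. Since the outputs are bounded,
\[
\hat r-\hat Ra=\frac1{nK}\sum_{i=1}^n\sum_{k=0}^K(y_{i,k-1},\dots,y_{i,k-p})^\top w_{i,k}+O(1/K).
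\]
The summands are centered and uncorrelated, and the first term on the right has covariance $R/(nK)+O(K^{-2})$. The claim follows. \done

\begin{remark}
The leading term in Corollary \ref{cor1} is the trace of the asymptotic covariance of least squares. For Gaussian noise, that covariance is the asymptotic Cram\'er--Rao bound \citep{ljung}.
\end{remark}

\subsection{Depth analysis}
The next theorem shows that a smaller degree cannot be compensated by longer records.

\begin{theorem}\label{thm2}
Let Assumptions \ref{asm1} and \ref{asm2} hold with $S=\{1\}$. Put $D_0=2p$ if $q=0$, and $D_0=2p+2$ if $q\geq1$. There is $c>0$, depending only on $n,p,q$ and $\Theta$, such that $\risk_K(\hat\theta)\geq c$ for every $K$ and every polynomial estimator $\hat\theta$ of degree less than $D_0$.
\end{theorem}
\noindent{\bf Proof.} See Appendix \ref{appD}. \done

Theorems \ref{thm1} and \ref{thm2} together give the following.

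\begin{corollary}\label{cor2}
Let Assumptions \ref{asm1} and \ref{asm2} hold with $S=\{1\}$. If $q=0$, the least degree of a consistent sequence of polynomial estimators is $2p$, and the least depth is $1+\lceil\log_2p\rceil$. If $q\geq1$, the least depth is either $1+\lceil\log_2(p+1)\rceil$ or $2+\lceil\log_2(p+1)\rceil$.
\end{corollary}

\begin{remark}
The set $\Theta$ in Theorem \ref{thm2} may be an arbitrarily small ball, and the estimator may be designed for it. Thus a good initial guess does not avoid the lower bound.
\end{remark}

We now turn to unknown noise variance. Let
\[
\gamma=\ln\frac{\sigma_++\sigma_-}{\sigma_+-\sigma_-},\qquad \kappa=1\ \text{ if }q=0,\qquad \kappa=2\ \text{ if }q\geq1 .
\]

\begin{theorem}\label{thm3}
Let Assumptions \ref{asm1} and \ref{asm2} hold with $S=[\sigma_-,\sigma_+]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There are constants $c,\gamma_\Theta>0$ such that $\risk_K(\hat\theta)\geq ce^{-\gamma_\Theta D}$ for every $K$ and every polynomial estimator of degree $D$. If $\Theta$ contains distinct points $(a,0)$ and $(a',0)$, as it does when $q=0$, then
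\[
\risk_K(\hat\theta)\geq\tfrac14\|a-a'\|^2e^{-\gamma D}.
\]
\item For every $\varepsilon>0$, there are polynomial estimators with $\risk_K=O(1/K)$ whose degree is at most $(\kappa+\varepsilon)\gamma^{-1}\ln K$ for large $K$. They do not depend on $\Theta$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} See Appendix \ref{appE}. \done

\begin{remark}
By Theorem \ref{thm3}, a fixed depth $d$ leaves a risk of at least $c\exp(-\gamma_\Theta2^d)$, and the least depth for the rate $O(1/K)$ is $\log_2\ln K+O(1)$. For $q=0$, degree $\tau\ln K$ suffices for this rate if $\tau>1/\gamma$, and does not suffice if $\tau<1/\gamma$. The lower bound carries over to every larger model class, such as one with general inputs. For such a class, growth of order $\log\ln K$ is therefore required of every polynomial estimator with this rate, and not only of those based on matrix inversion.
\end{remark}

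\section{Numerical example}
The computations in this section are exact, and no simulation is involved. Consider
\[
y_{i,k}=y_{i,k-1}-0.5\,y_{i,k-2}+w_{i,k},\qquad\sigma=1 .
\]
Its autocovariances are $(v_0,\dots,v_6)=(2.4,\,1.6,\,0.4,\,-0.4,\,-0.6,\,-0.4,\,-0.1)$, which give $(\delta_0,\dots,\delta_5)=(0,\,2,\,2,\,1,\,0,\,-0.5)$. Hence $(\mu_{0,2},\mu_{1,2},\mu_{2,2})=(2,3,4)$ and $(\mu_{0,3},\mu_{1,3},\mu_{2,3})=(1,2,3.5)$. Therefore,
\[
P_2(v;z)=\det\begin{bmatrix}3-2z&2-z\\4-3.5z&3-2z\end{bmatrix}=1-z+0.5z^2=A(z),
\]
as Lemma \ref{lem1} asserts. Algorithm \ref{alg} uses two levels for this model, which is optimal by Corollary \ref{cor2}.

Next, take the orders $(p,q)=(5,4)$ of the example in \citet{czw}, under our Assumptions \ref{asm1} and \ref{asm2}. For $K=6000$, the output of the gradient recursion has degree $12002$ and needs at least $14$ levels. If the noise variance is known, Algorithm \ref{alg} has degree at most $22$ and uses $5$ levels for every $K$, and no polynomial estimator with $3$ levels is consistent.

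Finally, let $q=0$, let $\Theta$ have diameter one, and let $\sigma_+=2\sigma_-$. Then $\gamma=\ln3$. By Theorem \ref{thm3}, three levels leave a risk of at least $3^{-8}/4$, however long the records are.

\section{Conclusion}
For stable ARX systems with bounded white noises and inputs and known average input variance, the depth needed for encrypted identification depends on whether the noise variance is known. If it is, a determinant identity gives the rate $O(1/K)$ at a depth of $\log_2p+O(1)$, which is optimal without input and within one level of optimal with input. If it is not, the same rate needs depth $\log_2\ln K+O(1)$. For $q\geq1$, we have not determined the exact least degree in the first case, or its leading constant in the second. Colored inputs and closed-loop data also remain to be studied.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem1}}\label{appA}
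Regard $A$ as a polynomial of order $m$ by appending zero coefficients. Both sides of the identity are continuous on the open set of stable $(a_1,\dots,a_m)$. We may therefore assume that $\lambda_1,\dots,\lambda_m$ are distinct and nonzero. Then the numbers $\xi_j=\lambda_j+\lambda_j^{-1}$ are distinct, because $\xi_i-\xi_j=(\lambda_i-\lambda_j)(1-\lambda_i^{-1}\lambda_j^{-1})$. There are two steps.

{\bf Step 1.} We express $\mu_{k,l}$ through the poles. With $x=2\cos t$ and $\Lambda=\lambda_1\cdots\lambda_m$,
\[
\frac{\sigma^2}{|A(e^{\iu t})|^2}=f(x):=\frac{\sigma^2}{\Lambda\prod_{j=1}^m(\xi_j-x)} .
\]
Define $\langle F\rangle_l=\frac1\pi\int_{-\pi}^\pi F(2\cos t)\sin t\,\sin lt\,dt$. We have
\[
2\sin t\sin lt=\cos(l-1)t-\cos(l+1)t,\qquad (2\cos t)^k\sin lt=\sum_{s=0}^k\binom ks\sin(l+k-2s)t .
\]
These give $\mu_{k,l}=\langle x^kf\rangle_l$. They also give $\langle x^k\rangle_l=0$ for $0\leq k\leq l-2$, since all frequencies $l+k-2s$ are then at least two. Moreover,
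\[
\frac{\sin t}{\xi_j-2\cos t}=\sum_{s\geq1}\lambda_j^s\sin st ,
\]
so $\langle(\xi_j-x)^{-1}\rangle_l=\lambda_j^l$ for $l\geq1$.

Let $\omega_j=\prod_{i\neq j}(\xi_i-\xi_j)$. For $0\leq k\leq2m-2$, partial fractions give
\[
\frac{x^k}{\prod_j(\xi_j-x)}=Q_k(x)+\sum_{j=1}^m\frac{\xi_j^k}{\omega_j(\xi_j-x)},
\]
where $Q_k$ is zero or a polynomial of degree at most $m-2$. For $l\geq m$ we have $\langle Q_k\rangle_l=0$, and hence
\begin{equation}\label{mu}
\mu_{k,l}=\frac{\sigma^2}{\Lambda}\sum_{j=1}^m\frac{\xi_j^k\lambda_j^l}{\omega_j}.
\end{equation}

{\bf Step 2.} We factor the matrix in \eqref{P}. By \eqref{mu}, its $(\alpha,\beta)$ entry is
\[
\sum_{j=1}^m\xi_j^{\alpha}\cdot\frac{\sigma^2\lambda_j^m(1-\lambda_jz)}{\Lambda\,\omega_j}\cdot\xi_j^{m-1-\beta}.
\]
So the matrix is the product of a Vandermonde matrix, a diagonal matrix and a Vandermonde matrix with reversed columns. The two outer determinants multiply to $(-1)^{m(m-1)/2}V(\xi)^2=\prod_j\omega_j$. Since $\prod_j\lambda_j^m=\Lambda^m$, what remains is $\sigma^{2m}\prod_j(1-\lambda_jz)=\sigma^{2m}A(z)$. \done

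\section{Proof of Lemma \ref{lem2}}\label{appB}
By Assumption \ref{asm1} and Cauchy's estimate, there is $\rho<1$ such that $|g_l|+|h_l|\leq C\rho^l$ on $\Theta$, where $h_0=0$. Solving \eqref{arx} gives
\begin{equation}\label{ma}
y_{i,k}=\sum_{l=0}^k(g_lw_{i,k-l}+h_lu_{i,k-l}).
\end{equation}
Thus $y_{i,k}$, $\hat r_j$ and $\hat h_l$ are bounded by $C$, and $|\hat v_j|\leq C\ell\leq CK$. The other claims are proved in two steps.

{\bf Step 1.} We treat $\hat h_l$ and $\hat r_j$. Put $r_j=v_j+\sum_{l\geq1}h_lh_{l+j}$. By \eqref{ma} and $\frac1n\sum_i\nu_i=1$,
\[
\E\hat h_l=\frac{\max\{K+1-l,0\}}Kh_l,\qquad
\E\hat r_j=\frac1K\sum_{k=j}^K\sum_{l=0}^{k-j}(\sigma^2g_lg_{l+j}+h_lh_{l+j}).
\]
Hence $|\E\hat h_l-h_l|\leq l|h_l|/K\leq C/K$ for all $l$, and $|\E\hat r_j-r_j|\leq C/K$ for $j\leq j_0$.

We use the bounded differences inequality \citep{mcd}: if changing the $s$-th of several independent variables changes a function $X$ of them by at most $c_s$, then $\p(|X-\E X|>t)\leq2\exp(-2t^2/\sum_sc_s^2)$. By \eqref{ma}, changing one noise or input value changes the sequence $(y_{i,k})_k$ by at most $C$ in the $1$-norm. It therefore changes $\hat h_l$ and $\hat r_j$ by at most $C/K$, uniformly in $l$ and $j$. There are at most $2n(K+1)$ variables. Writing $\eta_l=\hat h_l-h_l$, we obtain
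\begin{equation}\label{tail}
\p(|\eta_l|>t+C/K)\leq2e^{-cKt^2},\qquad \p(|\hat r_j-r_j|>t+C/K)\leq2e^{-cKt^2}.
\end{equation}
In particular, $\eta_l$ and $\hat r_j-r_j$ are $O(K^{-1/2})$ in every $L^s$, uniformly in $l$.

{\bf Step 2.} We treat $\hat v_j$. By \eqref{mom},
\[
\hat v_j-v_j=(\hat r_j-r_j)-\sum_{l=1}^\ell(h_l\eta_{l+j}+h_{l+j}\eta_l+\eta_l\eta_{l+j})+\sum_{l>\ell}h_lh_{l+j}.
\]
By Step 1 and H\"older's inequality, its $L^s$ norm is at most $C(K^{-1/2}+\ell/K+\rho^\ell)\leq CK^{-1/2}$. Next, apply \eqref{tail} with $t=K^{-1/4}$ to $\hat r_j$ and to $\eta_1,\dots,\eta_{\ell+j_0}$. Outside an event of probability at most $CKe^{-c\sqrt K}$, we get $|\hat v_j-v_j|\leq C(K^{-1/4}+\ell K^{-1/2}+\rho^\ell)\leq CK^{-1/4}$. \done

\section{Proof of Theorem \ref{thm1}}\label{appC}
There are three steps.

{\bf Step 1.} We count degrees and levels. The moments $\hat r_j$ and $\hat h_l$ have degree two and use one level. If $q=0$, each monomial of $\hat a_j$ is a product of $p$ moments. This gives degree $2p$ and $1+\lceil\log_2p\rceil$ levels. If $q\geq1$, then $\hat v_j$ has degree at most four and uses two levels. Each monomial in \eqref{est} has at most $p$ factors $\hat v_j$ and at most one factor $\hat h_l$. This gives degree at most $4p+2$ and at most $2+\lceil\log_2(p+1)\rceil$ levels. All coefficients are integers, so they are realized by \textsf{Add}.

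{\bf Step 2.} We bound the risk. For a fixed polynomial $F$, and $x_0$ in a bounded set, Taylor's formula gives
\begin{equation}\label{lip}
|F(x)-F(x_0)|\leq C\big(\|x-x_0\|+\|x-x_0\|^{\deg F}\big)\quad\text{for all }x .
\end{equation}
Each component of $\hat\theta$ is a fixed polynomial in finitely many $\hat v_j$ and $\hat h_l$. By Lemma \ref{lem1} and $A(z)\sum_lh_lz^l=\sum_jb_jz^j$, its value at $(v,h)$ is the corresponding component of $\theta$. Lemma \ref{lem2} and \eqref{lip} now give $\|\hat\theta-\theta\|_{L^2}\leq CK^{-1/2}$. This proves (i).

{\bf Step 3.} We bound the encryption error, following the worst-case analysis of \citet{ckks}. The $1$-norm of the coefficient vector is submultiplicative on $\mathbb R[X]/(X^N+1)$. Say that a ciphertext \emph{represents $x$ with error $\epsilon$} if its inner product with the secret key is congruent, modulo its current modulus, to an integer polynomial $\mathsf m$ with $\|\mathsf m-\Delta x\|_1\leq\Delta\epsilon$. Reducing the ciphertext to a lower modulus in the chain preserves this property.

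The noise of a fresh encryption is $\mathsf v\mathsf e+\mathsf e_1+\mathsf e_2\mathsf s$ with ternary $\mathsf v$ and $\mathsf s$, and has norm at most $3N^2\Gamma$. The same bound holds for the noise in evaluation and re-encryption keys. A key switch multiplies this noise by a ciphertext component divided by $\mathfrak p$, which has norm at most $N/2$. Rounding a ciphertext, in a key switch or a rescaling, adds a term of norm at most $N(N+1)$. Put $\epsilon_0=6N^3\Gamma/\Delta$. Then a fresh ciphertext has error at most $\epsilon_0$, \textsf{ReEnc} adds at most $\epsilon_0$, and errors add under \textsf{Add}. If two ciphertexts represent $x,x'$ with errors $\epsilon,\epsilon'$, their product under \textsf{Mult} represents $xx'$ with error at most
\[
|x|\epsilon'+|x'|\epsilon+\epsilon\epsilon'+\epsilon_0 .
\]

The circuit has bounded inputs and a number of layers that does not depend on $K$. Each gate is a product of two values, a re-encryption, or a signed sum of at most $CK$ values. Induction over the layers gives a constant $c_0$ such that, for large $K$ and $K^{c_0}\epsilon_0\leq1$, all exact values are at most $K^{c_0}$ and all errors are at most $K^{c_0}\epsilon_0$. Choose $c_1$ so that $\Delta\geq K^{c_1}$ implies $K^{c_0}\epsilon_0\leq1/K$. Then every output satisfies $\|\mathsf m\|_1\leq\Delta(K^{c_0}+1)<\Delta^2/2=\mathfrak q_1/2$. Decryption therefore returns $\mathsf m$ without overflow. Its constant coefficient, divided by $\Delta$, is within $1/K$ of the exact value. This proves (ii). \done

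\section{Proof of Theorem \ref{thm2}}\label{appD}
Let $\hat\theta$ have degree $D<D_0$, so that $D\leq2p+1$, and put $\epsilon=\risk_K(\hat\theta)^{1/2}$. We only use the component $\hat a_p$. Since an estimator may ignore samples, we may assume $K\geq k_0:=\max\{p,q\}$. The constants below depend only on $n,p,q$ and $\Theta$. There are four steps.

{\bf Step 1.} We pass to stationary Gaussian data. Let $F(\theta)$ be the mean of $\hat a_p$ when all noises and inputs are independent standard Gaussian variables and the systems are in steady state. We show that
\begin{equation}\label{bias}
|F(\theta)-a_p|\leq C\epsilon\qquad\text{for all }\theta\in\Theta .
\end{equation}

The Gauss--Hermite quadrature rule with $2p+2$ nodes is a probability distribution with the standard Gaussian moments up to order $4p+3$. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2p+1}$. They are thus bounded by $2\sqrt{2p+1}\leq L$, and Assumption \ref{asm2} allows this distribution for all noises and inputs. Now $(\hat a_p-a_p)^2$ is a polynomial of degree at most $4p+2$ in these variables. Consequently $\E_\theta^0(\hat a_p-a_p)^2\leq\epsilon^2$, where $\E_\theta^0$ refers to standard Gaussian variables and zero initial conditions.

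Let $Z$ collect the samples of all sensors at times $0,\dots,k_0-1$. The later samples are linear functions of $Z$ and of the noises and inputs at times $k\geq k_0$, which are independent of $Z$. These linear functions are the same for the zero start and for the stationary start. Hence, in both cases, the conditional mean of $\hat a_p-a_p$ given $Z$ is the same polynomial $G_\theta(Z)$, of degree at most $2p+1$. Jensen's inequality gives $\E^0_\theta G_\theta(Z)^2\leq\epsilon^2$.

Under the zero start, $Z$ is an invertible linear image of a standard Gaussian vector. So $G\mapsto\E_\theta^0G(Z)^2$ is a positive definite quadratic form on the polynomials of degree at most $2p+1$, a space whose dimension does not depend on $K$. The stationary mean of $G(Z)$ is a linear form on this space. Both forms are continuous in $\theta$. By compactness of $\Theta$, the linear form is bounded by $C$ times the square root of the quadratic form. This proves \eqref{bias}.

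{\bf Step 2.} We remove the input. Regard $v_j$ in \eqref{v}, with $\sigma=1$, as a function of $a$. Let $\mathcal V$ be the linear span of all products of at most $p-1$ of these functions, including the empty product. We find an open ball $U\subset\mathbb R^p$, depending only on $\Theta$, and a function $F_*\in\mathcal V$ such that
\begin{equation}\label{approx}
\sup_{a\in U}|F_*(a)-a_p|\leq C\epsilon .
\end{equation}

By the formula of \citet{isserlis}, the mean of a product of centered jointly Gaussian variables is the sum, over all pairings, of the products of their covariances. Thus $F$ is a linear combination of products of at most $\lfloor D/2\rfloor$ covariances of samples, with coefficients independent of $\theta$. If $q=0$, then $\lfloor D/2\rfloor\leq p-1$, and we take $F_*=F$ and any ball $U\subset\Theta$.

If $q\geq1$, choose open balls with $U\times U'\subset\Theta$. There are now at most $p$ covariances in each product, and each is at most quadratic in $b$. For $a\in U$, the function $b\mapsto F(a,b)-a_p$ is therefore a polynomial of degree at most $2p$. It is bounded by $C\epsilon$ on $U'$, so all its coefficients are bounded by $C\epsilon$, with a larger $C$. Restrict it to the line $b=(t,0,\dots,0)$. On this line,
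\[
\E y_{i,k}y_{i,k'}=(1+t^2)v_{|k-k'|}(a),\qquad \E y_{i,k}u_{i,k'}=t\,g_{k-k'-1}(a),
\]
where $g_l=0$ for $l<0$. All other covariances are constants. Hence
\[
F=\sum_{\alpha+\beta\leq p}(1+t^2)^\alpha t^\beta F_{\alpha\beta}(a),
\]
where $F_{\alpha0}$ is a linear combination of products of $\alpha$ functions $v_j$. Only $(\alpha,\beta)=(p,0)$ contributes to the coefficient of $t^{2p}$. Therefore
\[
F_*:=[t^0]F-[t^{2p}]F=\sum_{\alpha=0}^{p-1}F_{\alpha0}\in\mathcal V .
\]
Since $|[t^0]F-a_p|\leq C\epsilon$ and $|[t^{2p}]F|\leq C\epsilon$, we obtain \eqref{approx}.

{\bf Step 3.} We construct a differential operator that annihilates $\mathcal V$ but not $a_p$. Shrink $U$ to a small ball around a point where the $\lambda_j$ are distinct and nonzero. Then $\lambda_1,\dots,\lambda_p$ are holomorphic coordinates on a complex neighborhood of $U$, on which they remain distinct and satisfy $0<|\lambda_j|<1$. With $\xi=\lambda+\lambda^{-1}$, define, for holomorphic $H$,
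\[
\D H=\frac{\partial^p}{\partial\lambda_1^p}\cdots\frac{\partial^p}{\partial\lambda_p^p}\Big[(\lambda_1\cdots\lambda_p)^{p-1}V(\xi_1,\dots,\xi_p)\,H\Big].
\]
If $H=\prod_j\phi(\lambda_j)$, the bracket is a determinant whose $j$-th row depends only on $\lambda_j$. Thus
\begin{equation}\label{Dprod}
\D\prod_{j=1}^p\phi(\lambda_j)=\det\Big[\frac{d^p}{d\lambda^p}\big(\lambda^{p-1}\xi^k\phi(\lambda)\big)\Big|_{\lambda=\lambda_j}\Big]_{1\leq j\leq p,\ 0\leq k\leq p-1}.
\end{equation}

Let $0\leq m\leq p-1$. By \eqref{v}, a product $v_{j_1}\cdots v_{j_m}$ is the integral over $(t_1,\dots,t_m)\in[-\pi,\pi]^m$ of $(2\pi)^{-m}\prod_s\cos(j_st_s)\prod_j\phi(\lambda_j)$, where
\[
\phi(\lambda)=\frac1{\lambda^m\,\Pi(\xi)},\qquad \Pi(\xi)=\prod_{s=1}^m(\xi-2\cos t_s).
\]
The polynomial $\Pi$ is monic of degree $m\leq p-1$. Combining the columns of \eqref{Dprod} with the coefficients of $\Pi$ gives the column with entries $\frac{d^p}{d\lambda^p}\lambda^{p-1-m}=0$. So the determinant vanishes. The integrand is holomorphic in the $\lambda_j$ and jointly continuous, so we may differentiate under the integral. Hence $\D H=0$ for all $H\in\mathcal V$.

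On the other hand, $a_p=(-1)^{p+1}\prod_j\lambda_j$. For $\phi(\lambda)=\lambda$, the function $\lambda^{p-1}\xi^k\phi=\lambda^{p-k}(1+\lambda^2)^k$ is a monic polynomial of degree $p+k$. Its $p$-th derivative has degree $k$ and leading coefficient $(p+k)!/k!$. By \eqref{Dprod},
\[
\D a_p=(-1)^{p+1}V(\lambda_1,\dots,\lambda_p)\prod_{k=0}^{p-1}\frac{(p+k)!}{k!}\neq0\qquad\text{on }U .
\]

{\bf Step 4.} We integrate by parts. By the chain rule, $\D$ is a linear differential operator in $a_1,\dots,a_p$ with holomorphic coefficients. On the real ball $U$, it acts on restrictions of holomorphic functions as a differential operator with smooth complex coefficients. Let $\D^\top$ be its formal transpose. Fix a nonzero smooth function $\psi_0\geq0$ with compact support in $U$, and put $\psi=\psi_0\overline{\D a_p}$. By Step 3 and \eqref{approx},
\[
0<\int_U\psi_0|\D a_p|^2\,da=\int_U\psi\,\D(a_p-F_*)\,da=\int_U(\D^\top\psi)(a_p-F_*)\,da\leq C\epsilon\int_U|\D^\top\psi|\,da .
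\]
The first and the last integrals depend neither on $K$ nor on the estimator. Hence $\epsilon$ is bounded below by a positive constant. \done

\section{Proof of Theorem \ref{thm3}}\label{appE}
We use the extremal property of Chebyshev polynomials \citep{rivlin}: if $G$ is a real polynomial of degree at most $m$ and $0<x_-<x_+$, then
\begin{equation}\label{cheb}
|G(0)|\leq T_m\Big(\frac{x_++x_-}{x_+-x_-}\Big)\max_{x_-\leq x\leq x_+}|G(x)| .
\end{equation}
For $x_\pm=\sigma_\pm^2$, the argument of $T_m$ is $\cosh\gamma$, and the factor equals $\cosh m\gamma$. There are four steps. The first proves (i), and the others prove (ii).

{\bf Step 1.} We prove the lower bound. Let the inputs be independent uniform signs, and let the noises be $\sigma$ times independent uniform signs. Put $\epsilon=\risk_K(\hat\theta)^{1/2}$. Suppose first that $\Theta$ contains distinct points $(a,0)$ and $(a',0)$, and let $\zeta=(a-a')/\|a-a'\|$. When $b=0$, the outputs are proportional to $\sigma$, symmetric in distribution, and independent of the inputs. Therefore
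\[
G(\sigma^2):=\zeta^\top(\E_{(a,0),\sigma}\,\hat a-a)-\zeta^\top(\E_{(a',0),\sigma}\,\hat a-a')
\]
is a polynomial in $\sigma^2$ of degree at most $\lfloor D/2\rfloor$. It is bounded by $2\epsilon$ on $[\sigma_-^2,\sigma_+^2]$. At $\sigma=0$ the outputs vanish, so the two means agree and $|G(0)|=\|a-a'\|$. By \eqref{cheb}, $\|a-a'\|\leq2\epsilon e^{\gamma D/2}$, which is the second bound in (i).

For general $\Theta$ with $q\geq1$, choose $a\neq a'$, $b^0$ and $t_1>1$ such that $(a,tb^0)$ and $(a',tb^0)$ lie in $\Theta$ for $1\leq t\leq t_1$. For fixed $\sigma\in S$, the bias of $\zeta^\top\hat a$ along either segment is a polynomial in $t$ of degree at most $D$, bounded by $\epsilon$ on $[1,t_1]$. By \eqref{cheb}, its absolute value at $t=0$ is at most $\epsilon e^{\gamma'D}$, where $\gamma'>0$ and $\cosh\gamma'=(t_1+1)/(t_1-1)$. The previous argument then applies with $\epsilon e^{\gamma'D}$ in place of $\epsilon$. This gives the first bound in (i), with $\gamma_\Theta=\gamma+2\gamma'$.

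{\bf Step 2.} We approximate the constant one by a polynomial divisible by $x^p$. From now on, $x_\pm=\sigma_\pm^2$. Let
\[
\mathcal T_m(x)=\frac1{\cosh m\gamma}\,T_m\Big(\frac{x_++x_--2x}{x_+-x_-}\Big)=\prod_{j=1}^m\Big(1-\frac x{x_j}\Big),\qquad x_j\in[x_-,x_+].
\]
Let $W_m$ be the Taylor polynomial of degree $p-1$ of $1/\mathcal T_m$ at zero. Expanding each factor as a geometric series shows that $0\leq[x^k]W_m\leq(m/x_-)^k$. Hence
\[
1-\mathcal T_m(x)W_m(x)=\sum_{k=p}^Mc_kx^k,\qquad
\max_{[x_-,x_+]}|\mathcal T_mW_m|\leq\eta:=2p\Big(\frac{mx_+}{x_-}\Big)^{p-1}e^{-m\gamma},
\]
for some real $c_k$, where $M=m+p-1$. As $m\to\infty$, we have $M/\ln(1/\eta)\to1/\gamma$. Fix $m$, independently of $K$, such that
\[
\eta\leq\frac14,\qquad \frac{\kappa M}{\ln(1/\eta)}<\frac{\kappa+\varepsilon}{\gamma}.
\]

{\bf Step 3.} We define the estimator. Let $\Psi(v;z)=\sum_{k=p}^Mc_kP_k(v;z)$. Lemma \ref{lem1} applies to every term, so at the true autocovariances
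\[
\Psi(v;z)=(1-\chi)A(z),\qquad \chi:=\mathcal T_m(\sigma^2)W_m(\sigma^2),\qquad|\chi|\leq\eta .
\]
Put $J=\lceil\ln K/(2\ln(1/\eta))\rceil$ and $s_J(x)=1+x+\dots+x^{J-1}$, and define
\[
\hat\chi=1-\Psi(\hat v;0),\qquad\hat\psi_j=-[z^j]\Psi(\hat v;z),\qquad\hat a_j=\hat\psi_j\,s_J(\hat\chi),\qquad1\leq j\leq p .
\]
Compute $\hat b$ from $\hat a$ as in \eqref{est}. Nothing in this construction depends on $\Theta$. Each $\hat v_j$ has degree at most $2\kappa$ in the samples, so $\hat\theta$ has degree at most $2\kappa MJ+2$. By the choice of $m$, this is at most $(\kappa+\varepsilon)\gamma^{-1}\ln K$ for large $K$.

{\bf Step 4.} We bound the risk. The polynomial $\Psi$ is fixed. By Lemma \ref{lem2} with $j_0=3M$ and by \eqref{lip}, both $\hat\chi-\chi$ and $\hat\psi_j-(1-\chi)a_j$ are $O(K^{-1/2})$ in $L^4$. For the same reasons, the event $\Omega=\{|\hat\chi|\leq\frac12\}$ satisfies $\p(\Omega^c)\leq CKe^{-c\sqrt K}$ for large $K$.

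On $[-\frac12,\frac12]$ we have $|s_J|\leq2$ and $|s_J'|\leq4$ for all $J$. Also, $(1-\chi)s_J(\chi)=1-\chi^J$ and $|\chi|^J\leq K^{-1/2}$. Hence, on $\Omega$,
\[
|\hat a_j-a_j|\leq2|\hat\psi_j-(1-\chi)a_j|+C|\hat\chi-\chi|+CK^{-1/2}.
\]
So $(\hat a-a)\mathbf 1_\Omega$ is $O(K^{-1/2})$ in $L^4$. By \eqref{est} and Lemma \ref{lem2}, $(\hat b-b)\mathbf 1_\Omega$ is $O(K^{-1/2})$ in $L^2$.

On $\Omega^c$, the deterministic bounds in Lemma \ref{lem2} give $\|\hat\theta-\theta\|\leq(CK)^{CJ}\leq\exp(C\ln^2K)$. The contribution of $\Omega^c$ to the mean square error is therefore at most $CK\exp(C\ln^2K-c\sqrt K)=o(1/K)$. Thus $\risk_K(\hat\theta)=O(1/K)$. \done

\end{document}
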